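# The Optimal Mean Squared Error of (ε, δ)-Private Continual Counting When δ Is Not Polynomially Small

Claude

*Autonomous unpublished manuscript*

## Abstract

For one high-dimensional release with $\ell_2$ sensitivity and fixed small $\delta$, Gaussian noise minimizes the mean squared error (MSE) to first order. For continual counting, the optimal leading constant is known among Gaussian factorization mechanisms, but lower bounds for general mechanisms fall short of it. Let $\mathcal V_n(\epsilon,\delta)$ be the least worst-case MSE with which any $(\epsilon,\delta)$-differentially private mechanism can release the $n$ prefix sums of a bit stream. Fix $\epsilon>0$ and let $\delta=\delta_n>0$ stay bounded away from 1. We prove that

$$\mathcal V_n(\epsilon,\delta)=(1+o(1))\,v_*(\epsilon,\delta)\,\frac{\ln^2 n}{\pi^2}\qquad\text{if and only if}\qquad \ln\frac1\delta=o(\ln n).$$

Here $v_*$ is the least mean variance of a unit-sensitivity Gaussian mechanism whose variance is drawn at random and published. For $\delta$ below a threshold depending on $\epsilon$, it is the exactly calibrated Gaussian variance. The converse covers non-Gaussian, data-dependent and offline mechanisms. It filters the error into noise on a tree and shows that branching forces a Gaussian limit along a path. When $\delta\le n^{-c}$ for any fixed $c>0$, we construct additive noise that improves on the Gaussian benchmark by a constant factor.

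## 1 Introduction

Continual counting asks for the running sum of a private bit stream at each of $n$ times (Dwork et al., 2010; Chan et al., 2011). The standard solution under $(\epsilon,\delta)$-differential privacy (DP) factors the prefix-sum matrix and adds Gaussian noise between the factors. Its MSE is $(1+o(1))v_0\ln^2n/\pi^2$, where $v_0$ is the exactly calibrated Gaussian variance, and no other factorization has a smaller leading constant (Fichtenberger et al., 2023; Henzinger et al., 2023). This settles the choice of covariance. It does not settle whether the noise should be Gaussian.

For a single release with an $\ell_2$ sensitivity ball, the choice of noise is well understood. Wei et al. (2026) prove first-order optimality of Gaussian noise in high dimension for fixed small $\delta$. Anonymous (2027) computes the next two terms of the optimal error and names anisotropic sensitivity and repeated releases as settings where a constant-factor gain remains possible. Both proofs average over rotations.

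Continual counting has no rotational symmetry, and it has only $n$ sensitivity directions in dimension $n$. A histogram shares these features, and there Gaussian noise is far from optimal: at $(\epsilon,\delta)=(1,10^{-5})$ it needs variance $13.9$, while Laplace noise needs variance $2$. Two questions follow. **Q1:** Can any mechanism improve the leading constant for continual counting? **Q2:** How small must $\delta$ be before the answer changes?

Let $(\mathbf Ax)_t=\sum_{s\le t}x_s$ for $x\in\{0,1\}^n$. We study the problem

$$\inf_{\mathcal M}\ \mathrm{MSE}(\mathcal M)\quad\text{subject to }\mathcal M\text{ being }(\epsilon,\delta)\text{-DP},\qquad \mathrm{MSE}(\mathcal M)=\max_{x}\frac1n\,\mathbb E\|\mathcal M(x)-\mathbf Ax\|_2^2. \tag{1}$$

**Definition 1 (Optimal MSE).** $\mathcal V_n(\epsilon,\delta)$ is the infimum in eq. (1) over all randomized maps from $\{0,1\}^n$ to $\mathbb R^n$.

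Define $B_n(\epsilon,\delta)=v_*(\epsilon,\delta)\ln^2n/\pi^2$, with $v_*$ as in eq. (2) below. Throughout, $\epsilon>0$ is fixed and $n\to\infty$.

To answer **Q1**, suppose that $\delta=n^{-o(1)}$ and that $\delta$ is bounded away from 1. This includes every fixed $\delta\in(0,1)$.

- The **converse** bound $\mathcal V_n\ge(1-o(1))B_n$ is our main result (Theorem 1). It applies even to mechanisms that read the whole stream before answering.
- The **achievability** bound $\mathcal V_n\le(1+o(1))B_n$ follows from the known square-root factorization (Theorem 2).

For example, $\mathcal V_n(1,10^{-5})/\ln^2n$ converges to $v_0/\pi^2\approx1.41$.

To answer **Q2**, we show that this range of $\delta$ is exact. For every $c>0$ and $0<\delta\le n^{-c}$, non-Gaussian additive noise has MSE at most $(1-\beta)B_n$ for large $n$, where $\beta>0$ depends only on $c$ (Theorem 3).

## 2 Preliminaries

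### 2.1 Differential privacy

Two streams are neighbors if they differ in one bit. For random elements $X,Y$, the hockey-stick divergence is
$$D_\epsilon(X\|Y)=\sup_{\mathcal S}\{\Pr[X\in\mathcal S]-e^\epsilon\Pr[Y\in\mathcal S]\}.$$
Integrating over level sets gives $\mathbb E\phi(X)\le e^\epsilon\mathbb E\phi(Y)+D_\epsilon(X\|Y)$ for every measurable $\phi$ with values in $[0,1]$.

**Definition 2 (Dwork et al., 2006).** $\mathcal M$ is $(\epsilon,\delta)$-DP if $D_\epsilon(\mathcal M(x)\|\mathcal M(x'))\le\delta$ for all neighbors $x,x'$.

**Lemma 1 (Balle & Wang, 2018).** Adding $\mathcal N(0,v\Delta^2\mathbf I)$ to a query of $\ell_2$ sensitivity at most $\Delta$ is $(\epsilon,g(v))$-DP, where $\Phi$ is the standard normal distribution function and
$$g(v)=\Phi\Big(\frac1{2\sqrt v}-\epsilon\sqrt v\Big)-e^\epsilon\,\Phi\Big(-\frac1{2\sqrt v}-\epsilon\sqrt v\Big),\qquad g(0)=1.$$

The profile $g$ is continuous and decreases strictly to 0. Let $v_0$ solve $g(v_0)=\delta$, and write $L=\ln(1/\delta)$. The Gaussian tail expansion gives $\ln g(v)\sim-\epsilon^2v/2$ as $v\to\infty$. Hence $v_0\sim2L/\epsilon^2$ as $\delta\to0$.

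Allowing a random variance $V\ge0$ leads to

$$v_*(\epsilon,\delta)=\inf\{\mathbb EV:\ \mathbb E\,g(V)\le\delta\}\le v_0. \tag{2}$$

Mixing two choices of $V$ shows that $v_*$ is convex in $\delta$, so it is continuous on $(0,1)$. It is positive there, because Markov's inequality gives $\delta\ge g(v)(1-\mathbb EV/v)$ for every $v>0$.

### 2.2 Tree noise

Let $\mathcal T_{K,M}$ be the set of strings over $[K]=\{1,\dots,K\}$ of length between 1 and $M$. These are the non-root nodes of a $K$-ary tree of depth $M$. For a leaf $i\in[K]^M$, let $i|d$ be its prefix of length $d$. Let $\mathbf 1_i\in\mathbb R^{\mathcal T_{K,M}}$ be the indicator of its $M$ nonempty prefixes.

**Definition 3 (Path privacy and energy).** A random array $\zeta\in\mathbb R^{\mathcal T_{K,M}}$ is $(\epsilon,\delta)$-*path private* if $D_\epsilon(\zeta+\mathbf 1_i\|\zeta)\le\delta$ for every leaf $i$. Its *energy* is
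$$\mathcal E(\zeta)=\frac1{M^2}\sum_{d=1}^MK^{-d}\sum_{|u|=d}\mathbb E\zeta_u^2 .$$

Independent $\mathcal N(0,Mv_0)$ entries are path private and have energy $v_0$.

## 3 Converse and achievability bounds

We use two assumptions. The second serves only to identify $v_*$.

**Assumption 1.** The sequence $\delta=\delta_n>0$ is bounded away from 1 and satisfies $\ln(1/\delta)=o(\ln n)$.

**Assumption 2.** $g(v)\ge\delta+g'(v_0)(v-v_0)$ for all $v\ge0$.

Under Assumption 2, taking expectations at $v=V$ gives $v_*=v_0$. This is the tangent argument of Wei et al. (2026) and Anonymous (2027). By Lemma 3.2 of the former, Assumption 2 holds for all $\delta$ below a positive threshold depending on $\epsilon$. Their numerical value for this threshold at $\epsilon=1$ is about $0.649$.

### 3.1 Converse bound

**Theorem 1 (Converse bound).** Fix $\epsilon>0$. Under Assumption 1,
$$\mathcal V_n(\epsilon,\delta)\ge(1-o(1))\,B_n(\epsilon,\delta).$$

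*Proof sketch.* Appendices A–D contain the full proof.

**Step 1 (From streams to trees, Proposition 1).** We cut the discrete Hilbert kernel $1/k$ into $M$ bands of scales and apply the bands to the error at a hierarchical set of times. Flipping one bit then shifts the filtered values by exactly $\mathbf 1_i$. The bands are almost disjoint in frequency, so the resulting tree noise has energy at most about $\pi^2\,\mathrm{MSE}/\ln^2n$.

**Step 2 (Fixed $\delta$, Proposition 2).** A shift along one path leaves the subtrees hanging off that path unchanged. After conditioning on suitably many of them, the values on the path are almost independent. A central limit theorem gives $\mathbb Eg(V)\le\delta+o(1)$, where $V$ is the conditional energy. Hence the energy is at least $v_*-o(1)$.

**Step 3 (Vanishing $\delta$, Proposition 3).** The approximation in Step 2 is too coarse for events of probability $\delta\to0$. We instead bias a random path toward large noise values, choosing the bias almost orthogonal to the energy remaining below each child. The energy then bounds the relative entropy of the biased path from above, while privacy forces that entropy to be at least $(1-o(1))L$. □

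### 3.2 Achievability bound

Let $f_k=4^{-k}\binom{2k}k$, and let $\mathbf C$ be the lower-triangular matrix with entries $\mathbf C_{st}=f_{s-t}$. Since $\sum_kf_kz^k=(1-z)^{-1/2}$, we have $\mathbf C^2=\mathbf A$. Every row and column of $\mathbf C$ has squared norm at most
$$F_n=\sum_{k<n}f_k^2=\frac{\ln n}\pi+O(1).$$

**Theorem 2 (Achievability bound, after Fichtenberger et al., 2023).** For all $n$, $\epsilon>0$ and $\delta\in(0,1)$, we have $\mathcal V_n(\epsilon,\delta)\le v_*F_n^2$.

*Proof.* Draw $V$ with $\mathbb Eg(V)\le\delta$ and an independent $G\sim\mathcal N(0,\mathbf I)$. Release $\mathbf C(\mathbf Cx+\sqrt{VF_n}\,G)$. Given $V$, this is $(\epsilon,g(V))$-DP by Lemma 1. Averaging over $V$ gives $(\epsilon,\delta)$-DP. The expected squared error at each time is at most $F_n^2\,\mathbb EV$. □

### 3.3 The perturbed Haar mechanism

Let $n'$ be the power of two in $[2n,4n)$, and pad the stream with zeros to length $n'$. Let $\mathbf H$ be the orthogonal $n'\times n'$ Haar matrix. Its rows are the constant unit vector and, for each dyadic interval of length $\ell\ge2$, the vector equal to $\ell^{-1/2}$ on the left half and $-\ell^{-1/2}$ on the right half.

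**Definition 4 (Perturbed Haar mechanism).** For $\kappa\in[0,1]$, let $\xi$ have independent entries with density proportional to $\exp(-z^2/2+\kappa\cos z)$, and let $\nu_\kappa$ be their variance. For $\sigma>0$, the mechanism releases the first $n$ entries of
$$\mathbf C\mathbf H^{\top}\big(\mathbf H\mathbf Cx+\sigma\nu_\kappa^{-1/2}\xi\big)=\mathbf Ax+\sigma\nu_\kappa^{-1/2}\,\mathbf C\mathbf H^{\top}\xi .$$

At $\kappa=0$ the rotation $\mathbf H$ has no effect. For $\kappa>0$ it matters, because it places a constant fraction of the squared sensitivity on $O(\ln n)$ coordinates.

### 3.4 Relaxing Assumption 1

**Theorem 3 (Constant-factor gain for polynomially small $\delta$).** For every $c>0$ there is $\beta>0$ with the following property. For each fixed $\epsilon>0$, all large $n$, and all $0<\delta\le n^{-c}$, some data-independent additive $(\epsilon,\delta)$-DP mechanism has MSE at most $(1-\beta)B_n(\epsilon,\delta)$.

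*Proof sketch.* When $L$ is comparable to $\ln n$, the perturbation lowers the log moment generating function of the privacy loss by order $\kappa\ln n$, at a cost of order $\kappa^2\ln n$. For larger $L$, the Laplace tree mechanism suffices. Appendix E contains the full proof. □

**Corollary 1 (Sharp constant and its exact range).** Fix $\epsilon>0$ and let $\delta_n>0$ be bounded away from 1. Then $\mathcal V_n/B_n\to1$ if and only if $\ln(1/\delta_n)=o(\ln n)$.

*Proof.* Theorems 1 and 2 give sufficiency. If the condition fails, then $\delta_n\le n^{-c}$ along a subsequence for some $c>0$, and Theorem 3 applies. □

All our upper bounds hold at each time separately, and their noise can be drawn in advance. Corollary 1 therefore also holds for online mechanisms, and for the largest expected squared error over the $n$ times.

**Corollary 2 (Multidimensional prefix sums).** Fix $p\ge1$ and $\epsilon>0$. Consider arrays $x\in\{0,1\}^{[n]^p}$, with neighbors differing in one entry. Under Assumption 1, the optimal MSE for releasing $\mathbf A^{\otimes p}x$, averaged over its $n^p$ entries, is $(1+o(1))\,v_*(\ln n/\pi)^{2p}$.

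The proof is in Appendix D.

## 4 Related work

**Optimal noise for one release.** Wei et al. (2026) and Anonymous (2027) lower-bound the privacy profile of spherical noise by conditioning on its normalized energy and using a tangent to $g$. We take from them the target inequality $\mathbb Eg(V)\le\delta+o(1)$. Their Gaussian limit comes from a uniform direction on the sphere, while ours comes from the levels of a tree. Gaussian limits for independent composition are due to Dong et al. (2022), among others.

**Continual counting.** The factorization norm of $\mathbf A$ is $\ln n/\pi+O(1)$ (Mathias, 1993). Testing triangular truncation against the Hilbert kernel goes back to Kwapień & Pełczyński (1970). Henzinger et al. (2023) prove the sharp constant among Gaussian factorization mechanisms. For arbitrary mechanisms they obtain $\Omega(\ln^2n)$ with a constant depending on $\epsilon$ alone, building on Edmonds et al. (2020).

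Bairaktari et al. (2026) and Harrison & Leeman (2026) prove general lower bounds that are tight up to constant factors. The former use a tree basis and conditional predictions of the noise. The latter also treat the MSE, which is $\Theta(\ln^3n)$ at $\delta=0$. Theorem 1 determines the constant itself when $\delta=n^{-o(1)}$. The preprint arXiv:2612.44794 also concerns tight bounds for continual counting; we have seen only an excerpt and do not compare results.

Andersson et al. (2025) show that Laplace trees beat Gaussian factorizations once $\delta$ is small enough. Theorem 3 gives a gain at every inverse power of $n$. Haar transforms were introduced to private counting by Xiao et al. (2011).

**Tools.** Averaging over inputs to obtain additive noise follows Bhaskara et al. (2012). The conditioning step in Appendix B is the pinning argument of Montanari (2008) and Raghavendra & Tan (2012). It acts as a finite substitute for the hierarchical de Finetti theorem of Austin & Panchenko (2014).

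## 5 Discussion and limitations

The results are asymptotic in $n$ at fixed $\epsilon$. They do not exclude substantial gains at practical horizons, where $\ln(1/\delta)$ and $\ln n$ are often comparable. In that regime we prove a gain, but it is small and unoptimized, and we do not determine the optimal constant.

Privacy is defined for streams fixed in advance. The converse therefore also applies to the stronger adaptive definition, but we make no adaptive claim for Theorem 3. We do not treat the expected maximum error over time.

## 6 Conclusion

For fixed $\epsilon$ and $\delta=n^{-o(1)}$ bounded away from 1, the optimal MSE of continual counting over all private mechanisms is asymptotic to $v_*\ln^2n/\pi^2$. Under Assumption 2, the ordinary Gaussian square-root mechanism attains it. As soon as $\delta$ is polynomially small, non-Gaussian noise does better by a constant factor.

## References

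J. D. Andersson, R. Pagh, T. Steinke, and S. Torkamani. Count on your elders: Laplace vs Gaussian noise. *FORC*, 2025.

Anonymous. Converse and achievability bounds on error of approximate differential privacy. Submitted to *ICLR*, 2027.

T. Austin and D. Panchenko. A hierarchical version of the de Finetti and Aldous–Hoover representations. *Probab. Theory Related Fields*, 2014.

K. Bairaktari, M. E. Dahl, and K. G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876, 2026.

B. Balle and Y.-X. Wang. Improving the Gaussian mechanism for differential privacy. *ICML*, 2018.

A. Bhaskara, D. Dadush, R. Krishnaswamy, and K. Talwar. Unconditional differentially private mechanisms for linear queries. *STOC*, 2012.

T.-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. *ACM TISSEC*, 2011.

J. Dong, A. Roth, and W. J. Su. Gaussian differential privacy. *JRSS B*, 2022.

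C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor. Our data, ourselves. *EUROCRYPT*, 2006.

C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum. Differential privacy under continual observation. *STOC*, 2010.

A. Edmonds, A. Nikolov, and J. Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.

H. Fichtenberger, M. Henzinger, and J. Upadhyay. Constant matters: Fine-grained error bound on differentially private continual observation. *ICML*, 2023.

C. Harrison and E. Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650, 2026.

M. Henzinger, J. Upadhyay, and S. Upadhyay. Almost tight error bounds on differentially private continual counting. *SODA*, 2023.

S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.*, 1970.

R. Mathias. The Hadamard operator norm of a circulant and applications. *SIAM J. Matrix Anal. Appl.*, 1993.

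A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

Y. Wei, A. Bienstock, and A. Polychroniadou. Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. *ICML*, 2026. arXiv:2606.08681.

X. Xiao, G. Wang, and J. Gehrke. Differential privacy via wavelet transforms. *IEEE TKDE*, 2011.

# Appendix

## A From streams to trees

### A.1 Filters

For a finitely supported $w:\mathbb Z\to\mathbb R$, write $\hat w(\omega)=\sum_kw(k)e^{-\mathrm ik\omega}$.

**Lemma 2 (Bands of the Hilbert kernel).** Let $\Lambda\ge4$, $r_d\ge1$ and $r_d^+=e^\Lambda r_d$ for $d\in[M]$. Suppose the intervals $[r_d,r_d^+]$ are disjoint. Then there are odd functions $w_d$, supported on $r_d<|k|\le r_d^+$, such that $\sum_{k>0}w_d(k)=1$ and
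$$\sum_{d=1}^M|\hat w_d(\omega)|\le\frac{\pi(1+4/\sqrt\Lambda)}{\Lambda-\sqrt\Lambda-1}\qquad\text{for all }\omega .$$

*Proof.* Put $\tau=\sqrt\Lambda\le\Lambda/2$. Define $h_d(0)=0$ and, for $k\ne0$,
$$h_d(k)=\frac1{k\tau}\int_0^\tau\mathbb 1\{r_de^s<|k|\le r_d^+e^{-s}\}\,ds .$$
For real $y\ge1$ we have $\ln y\le\sum_{1\le k\le y}1/k\le1+\ln y$. Hence
$$\sum_{k>0}h_d(k)\ge\frac1\tau\int_0^\tau(\Lambda-2s-1)\,ds=\Lambda-\tau-1>0 .$$

By oddness it suffices to consider $\omega\in(0,\pi]$. Let $J(r)=\sum_{1\le k\le r}\sin(k\omega)/k$, so that $|J(r)|\le r\omega$. The full series equals $(\pi-\omega)/2$. Abel summation bounds its tail beyond $r$ by $1/(r\sin(\omega/2))\le\pi/(r\omega)$. Therefore

$$\Big|J(r)-\frac{\pi-\omega}2\,\mathbb 1\{r\omega\ge1\}\Big|\le\pi e^{-|\ln(r\omega)|}. \tag{3}$$

Now substitute eq. (3) into
$$|\hat h_d(\omega)|=\frac2\tau\Big|\int_0^\tau\big[J(r_d^+e^{-s})-J(r_de^s)\big]ds\Big| .$$
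The indicator terms cancel unless $1/\omega\in[r_d,r_d^+]$. This happens for at most one $d$, and they then contribute at most $\pi$.

The logarithms of the arguments of $J$ range over $2M$ intervals with disjoint interiors. The error terms therefore contribute at most $\frac2\tau\int_{\mathbb R}\pi e^{-|y|}dy=4\pi/\tau$ in total. Set $w_d=h_d/\sum_{k>0}h_d(k)$. □

### A.2 The reduction

**Proposition 1 (Reduction).** For each $K\ge2$ there is a function $\eta_K(b)$, tending to 0 as $b\to\infty$, with the following property. Let $M,m\ge1$ and $b\ge250K$ be integers with $n\ge mb^{M+2}$. Every $(\epsilon,\delta)$-DP mechanism $\mathcal M$ yields an $(\epsilon,\delta+1/m)$-path-private array $\zeta$ on $\mathcal T_{K,M}$ with

$$\mathcal E(\zeta)\le(1+\eta_K(b))\,\frac{\pi^2}{M^2\ln^2b}\,\mathrm{MSE}(\mathcal M). \tag{4}$$

*Proof.* **Input distribution.** Divide $[n]$ into consecutive blocks of length $m$, and set any leftover bits to zero. For a vector $c$ with entries in $\{0,\dots,m\}$, let $x(c)$ have ones in exactly the first $c_j$ positions of block $j$. Draw the $c_j$ independently and uniformly from $\{0,\dots,m-1\}$. Put
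$$Z=\mathcal M(x(c))-\mathbf Ax(c).$$
Then $\mathbb E\|Z\|_2^2\le n\,\mathrm{MSE}(\mathcal M)$.

**Times and filters.** Let $s_d=mb^{M+1-d}$ for $0\le d\le M+1$. Apply Lemma 2 with
$$r_d=2Ks_{d+1},\qquad r_d^+=s_d/2,\qquad\Lambda=\ln\frac b{4K}\ge4 .$$
The intervals are disjoint because $r_{d+1}^+<r_d$. For an offset $t_0\in\{0,\dots,n-s_0\}$ and a node $u$ of depth $d$, define
$$t(u)=t_0+\sum_{j\le d}u_js_j,\qquad(\mathbf Wy)_u=\sum_kw_d(k)\,y_{t(u)+k}.$$
Every time $t(u)$ and every index in these sums lies in $(t_0,t_0+s_0/2]$, and hence in $[n-m]$. Set $\zeta=\mathbf WZ$.

**Response to one bit.** Fix a leaf $i$ and a time $t^*$ in the block containing $t(i)$. For each $d\in[M]$,
$$|t^*-t(i|d)|<m+K\sum_{d<j\le M}s_j\le r_d\le s_d/4 .$$
Suppose that $u\ne i|d$ has depth $d$ and first differs from $i$ at position $j$. Then
$$|t(u)-t(i|d)|\ge s_j-2Ks_{j+1}\ge\tfrac34s_d,$$
so $|t^*-t(u)|>r_d^+$.

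The vector $\mathbf Ae_{t^*}$ is a unit step at $t^*$. The filter at $i|d$ sees 0 on its negative half and 1 on its positive half, so it returns 1. Every other filter of depth $d$ sees a constant, so it returns 0. Thus

$$\mathbf W\mathbf Ae_{t^*}=\mathbf 1_i . \tag{5}$$

**Privacy.** Obtain $c'$ from $c$ by adding 1 to the count of the block containing $t(i)$. Let $Z'=\mathcal M(x(c'))-\mathbf Ax(c')$. The laws of $c$ and $c'$ are at total variation distance $1/m$, so the laws of $Z$ and $Z'$ are within $1/m$. By eq. (5),
$$\mathbf WZ'+\mathbf 1_i=\mathbf W\big(\mathcal M(x(c'))-\mathbf Ax(c)\big).$$
The streams $x(c)$ and $x(c')$ are neighbors. Applying DP conditionally on $c$ gives $D_\epsilon(\mathbf WZ'+\mathbf 1_i\|\mathbf WZ)\le\delta$. Hence $D_\epsilon(\zeta+\mathbf 1_i\|\zeta)\le\delta+1/m$, for every offset.

**Energy.** Extend $Z$ by zero to $\mathbb Z$. Its law does not depend on $t_0$. Summing over offsets and using Parseval's identity,
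$$\sum_{t_0}M^2\mathcal E(\zeta)\le\sum_{d=1}^M\mathbb E\sum_{t\in\mathbb Z}\Big(\sum_kw_d(k)Z_{t+k}\Big)^2\le\Big(\sup_\omega\sum_d|\hat w_d(\omega)|\Big)^2\,n\,\mathrm{MSE}(\mathcal M).$$
There are at least $(1-1/b)n$ offsets. By Lemma 2 the best one satisfies eq. (4), since $\Lambda\sim\ln b$ as $b\to\infty$. □

## B The tree converse for fixed δ

For $R>0$, let $\psi_R(z)=\max\{-R,\min\{z,R\}\}$.

**Lemma 3 (Independent noise).** For fixed $\epsilon>0$ there is a sequence $\alpha_M\to0$ with the following property. If $X=(X_1,\dots,X_M)$ has independent entries and $v=M^{-2}\sum_d\mathbb EX_d^2<\infty$, then
$$D_\epsilon(X+\mathbf 1\|X)\ge g(v)-\alpha_M .$$

*Proof.* Otherwise there are $\alpha>0$ and examples with $M\to\infty$ and $D_\epsilon(X+\mathbf 1\|X)<g(v_M)-\alpha$. The $v_M$ are bounded, because $D_\epsilon\ge0$ and $g$ tends to 0. Pass to a subsequence with $v_M\to v$.

Let $R=M^{3/4}$ and $Y(z)=M^{-1}\sum_d\{\psi_R(z_d)-\mathbb E\psi_R(X_d)\}$. Then
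$$\mathbb E|Y(X+\mathbf 1)-Y(X)-1|\le\frac1M\sum_d\Pr[|X_d|>R-1]\le\frac{Mv_M}{(R-1)^2}\to0 .$$
The variance of $Y(X)$ is at most $v_M$, so along a further subsequence it tends to some $w\le v$. The summands of $Y(X)$ are bounded by $2R/M\to0$. By the Lindeberg theorem, $Y(X)$ and $Y(X+\mathbf 1)$ converge in law to $\mathcal N(0,w)$ and $\mathcal N(1,w)$. These limits are point masses if $w=0$.

The event $\{Y>\frac12+\epsilon w\}$ now gives $\liminf D_\epsilon(X+\mathbf 1\|X)\ge g(w)\ge g(v)$, a contradiction. □

**Proposition 2 (Fixed δ).** Fix $\epsilon>0$, $\delta\in(0,1)$ and $\eta>0$. For every large $M$ there is $K$ such that every $(\epsilon,\delta)$-path-private $\zeta$ on $\mathcal T_{K,M}$ has $\mathcal E(\zeta)\ge v_*(\epsilon,\delta)-\eta$.

*Proof.* We may assume $\mathcal E(\zeta)\le v_0$.

**Symmetrization and rounding.** Apply an independent uniformly random automorphism of the tree to $\zeta$. This preserves path privacy and energy. Then round every entry down to an integer, obtaining an array $\xi$. Rounding commutes with adding $\mathbf 1_i$, so $\xi$ is path private. By Minkowski's inequality,

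$$\sqrt{\mathcal E(\xi)}\le\sqrt{\mathcal E(\zeta)}+M^{-1/2}. \tag{6}$$

Let $X_d$ be the entry of $\xi$ at the node $1^d$, and let $X=(X_1,\dots,X_M)$. By symmetry,
$$\sum_d\mathbb EX_d^2=M^2\mathcal E(\xi)\le M^2(\sqrt{v_0}+1)^2 .$$
An integer random variable with second moment at most $s$ has entropy at most $\frac12\ln(2\pi e(s+\frac1{12}))$. Hence the entropy of $X$ is at most a number $h$ that depends on $M$ and $v_0$ but not on $K$.

**Conditioning on side subtrees.** Let $\Xi_{d,k}$ be the restriction of $\xi$ to the subtree rooted at $1^{d-1}k$, including that node. For $d=1,\dots,M$ in turn, we choose an index $k_d\in[K]$ and set $O_d=(\Xi_{d,2},\dots,\Xi_{d,k_d})$. This tuple is empty when $k_d=1$.

Suppose $O_{<d}$ has been chosen. The chain rule for mutual information gives
$$\sum_{k=1}^KI\big(X_{<d};\Xi_{d,k}\,\big|\,O_{<d},\Xi_{d,1},\dots,\Xi_{d,k-1}\big)\le h .$$
Let $k_d$ index a term that is at most $h/K$. Exchanging the subtrees with indices $1$ and $k_d$ preserves the law of $\xi$ and fixes $(X_{<d},O_{<d})$. Therefore
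$$I(X_{<d};\Xi_{d,1}\mid O_{\le d})\le h/K .$$

Let $O=(O_1,\dots,O_M)$. The pair $(X_d,O_{>d})$ is a function of $\Xi_{d,1}$, so
$$I(X_{<d};X_d\mid O)\le I(X_{<d};X_d,O_{>d}\mid O_{\le d})\le h/K .$$

Let $\tilde X$ have independent entries given $O$, with the same conditional marginals as $X$. The relative entropy of the law of $(X,O)$ with respect to that of $(\tilde X,O)$ is $\sum_dI(X_{<d};X_d\mid O)\le Mh/K$. By Pinsker's inequality, the two laws are within $\sqrt{Mh/(2K)}$ in total variation.

**The privacy constraint.** The shift along the leaf $1^M$ adds $\mathbf 1$ to $X$ and does not change $O$. Hence
$$D_\epsilon\big((\tilde X+\mathbf 1,O)\,\|\,(\tilde X,O)\big)\le\delta+(1+e^\epsilon)\sqrt{Mh/(2K)} .$$
All these variables are discrete, and the left side equals the expectation of the conditional divergence given $O$. Put $V=M^{-2}\sum_d\mathbb E[X_d^2\mid O]$. Lemma 3 gives
$$\mathbb Eg(V)\le\delta':=\delta+\alpha_M+(1+e^\epsilon)\sqrt{Mh/(2K)} .$$
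Take $M$ large and then $K$ large, so that $\delta'$ is close to $\delta$. By eq. (2), $\mathcal E(\xi)=\mathbb EV\ge v_*(\epsilon,\delta')$. Continuity of $v_*$ and eq. (6) finish the proof. □

## C The tree converse for vanishing δ

**Proposition 3 (Vanishing δ).** Fix $\epsilon>0$ and $K\ge3$. Consider a sequence of $(\epsilon,\delta)$-path-private arrays $\zeta$ on $\mathcal T_{K,M}$ along which $L=\ln(1/\delta)\to\infty$ and $M/L\to\infty$. Then
$$\liminf\frac{\mathcal E(\zeta)}L\ge\frac2{\epsilon^2}\Big(1-\frac2K\Big)^2 .$$

*Proof.* Write $\mathcal E=\mathcal E(\zeta)$. We may assume $\mathcal E\le2L/\epsilon^2$. Fix $\lambda$ and $\epsilon'$ with $\epsilon<\epsilon'<\lambda(1-2/K)$, and set
$$\theta=\frac\lambda M,\qquad\Gamma=\Big(\frac ML\Big)^{1/10},\qquad R=\Gamma\sqrt{ML},\qquad\rho=\Gamma R^2 .$$
Since $\Gamma\to\infty$,

$$\gamma:=\theta\sqrt KR\to0,\qquad\frac{ML}{R^2}\to0,\qquad\frac{R^2}\rho\to0,\qquad\frac{R\rho}{M^2L}\to0 . \tag{7}$$

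**The biased path.** For a deterministic array $z$, put $a_u=\psi_R(z_u)$. Set $U_u=0$ at the leaves. At every internal node $u$, including the root $\emptyset$, define
$$\sigma_u^2=\frac1K\sum_ka_{uk}^2,\qquad U_u=\sigma_u^2+\frac1K\sum_kU_{uk}.$$
Thus $U_u$ is the mean of the sum of $a^2$ along a uniform path below $u$. At $z=\zeta$ we have $\mathbb EU_\emptyset\le M^2\mathcal E$.

At an internal node $u$, let $\mathbf a=(a_{uk})_{k\in[K]}$, and let $\mathbf y$ be the vector $(U_{uk})_{k\in[K]}$ minus its mean. Define
$$\Pi_u=\frac{\mathbf 1\mathbf 1^\top}K+\frac{\mathbf y\mathbf y^\top}{\|\mathbf y\|^2+\rho^2},\qquad\tilde{\mathbf a}=(\tilde a_{uk})_{k\in[K]}=(\mathbf I-\Pi_u)\mathbf a .$$
Because $\mathbf y\perp\mathbf 1$, we have $0\preceq\Pi_u\preceq\mathbf I$ and $\operatorname{tr}\Pi_u\le2$. Moreover,

$$\sum_k\tilde a_{uk}=0,\qquad\|\tilde{\mathbf a}\|\le\|\mathbf a\|\le\sqrt KR,\qquad|\langle\tilde{\mathbf a},\mathbf y\rangle|=\frac{\rho^2|\langle\mathbf a,\mathbf y\rangle|}{\|\mathbf y\|^2+\rho^2}\le\frac{\sqrt KR\rho}2 . \tag{8}$$

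Once $\gamma\le1/2$, the numbers $(1+\theta\tilde a_{uk})/K$ are positive transition probabilities from $u$ to its children. Let
$$T(z,i)=\prod_{d=1}^M(1+\theta\tilde a_{i|d}).$$
Under $\mathbb P$, draw $\zeta$ and an independent uniform leaf $i$. Define $\mathbb Q$ by $d\mathbb Q=T(\zeta,i)\,d\mathbb P$. Under $\mathbb Q$, the array $\zeta$ keeps its law, and $i$ descends the tree with these transition probabilities. We bound the $\mathbb Q$-mean of $S=\ln T(\zeta,i)$ from both sides.

**Upper bound on $\mathbb E_{\mathbb Q}S$.** Given $\zeta$ and the current node $u$, the $\mathbb Q$-mean of $U$ at the next node is
$$U_u-\sigma_u^2+\frac\theta K\langle\tilde{\mathbf a},\mathbf y\rangle\le U_u-\sigma_u^2+\theta R\rho .$$
Telescoping over the $M$ levels and using eq. (7),

$$\mathbb E_{\mathbb Q}\sum_{d=0}^{M-1}\sigma_{i|d}^2\le M^2\mathcal E+\lambda R\rho=M^2(\mathcal E+o(L)). \tag{9}$$

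For $|t|\le\gamma$ we have $(1+t)\ln(1+t)\le t+(1+\gamma)t^2/2$. By eq. (8), the conditional mean of the increment of $S$ from $u$ is therefore at most $(1+\gamma)\theta^2\sigma_u^2/2$. Combining this with eq. (9) gives

$$\mathbb E_{\mathbb Q}S\le\frac{\lambda^2}2\mathcal E+o(L). \tag{10}$$

**Effect of a shift.** Primes denote quantities computed from $z+\mathbf 1_i$. Only the values of $a$ and $U$ on the path to $i$ change. Put $\Delta_d=a'_{i|d}-a_{i|d}\in[0,1]$. We have $\Delta_d=1$ whenever $|a_{i|d}|\le R-1$.

For consecutive path nodes $u$ and $uk$,
$$|U'_u-U_u|\le\frac{2R+|U'_{uk}-U_{uk}|}K .$$
Since $K\ge3$, induction from the leaf gives $|U'_u-U_u|\le R$. Hence $\|\mathbf y'-\mathbf y\|\le R$ at every path node.

The map $\mathbf y\mapsto\mathbf y/\sqrt{\|\mathbf y\|^2+\rho^2}$ is $\rho^{-1}$-Lipschitz and takes values in the unit ball. Thus $\|\Pi'_u-\Pi_u\|\le2R/\rho$. We also have
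$$\tilde{\mathbf a}'-\tilde{\mathbf a}=(\mathbf I-\Pi_u)(\mathbf a'-\mathbf a)-(\Pi'_u-\Pi_u)\mathbf a' .$$
Let $\ell_d\in[0,1]$ be the diagonal entry of $\Pi_{i|(d-1)}$ at index $i_d$. Reading off the path coordinate,
$$\big|\tilde a'_{i|d}-\tilde a_{i|d}-(1-\ell_d)\Delta_d\big|\le2\sqrt KR^2/\rho=o(1).$$
The derivative of $\ln(1+t)$ is $1+O(\gamma)$ on $[-\gamma,\gamma]$. Therefore, uniformly in $z$ and $i$,

$$\ln T(z+\mathbf 1_i,i)-\ln T(z,i)\ge\frac\lambda M\sum_{d=1}^M(\Delta_d-\ell_d)-o(1). \tag{11}$$

The transition probabilities are at most $(1+\gamma)/K$. By Markov's inequality and eqs. (7) and (9),
$$\mathbb E_{\mathbb Q}\frac1M\sum_d(1-\Delta_d)\le\frac{(1+\gamma)M(\mathcal E+o(L))}{(R-1)^2}\to0 .$$
Given $\zeta$ and $i|(d-1)$, the mean of $\ell_d$ is at most $2(1+\gamma)/K$, because $\operatorname{tr}\Pi_u\le2$. The deviations from these conditional means are bounded martingale differences, so their average tends to 0 in $L^2(\mathbb Q)$. By eq. (11) and the choice of $\epsilon'$, the event
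$$\mathcal G=\{T(\zeta+\mathbf 1_i,i)\ge e^{\epsilon'}T(\zeta,i)\}$$
satisfies $\mathbb Q(\mathcal G)\to1$.

**Lower bound on $\mathbb E_{\mathbb Q}S$.** Define
$$\Theta(s)=\mathbb E_{\mathbb P}\min\{T(\zeta,i),e^s\}=\mathbb E_{\mathbb Q}\min\{1,e^{s-S}\}.$$
This function is nondecreasing, and $\mathbb Q(S\le s)\le\Theta(s)\le1$. For each leaf $i$, apply path privacy to the test $z\mapsto e^{-s}\min\{T(z,i),e^s\}$, and average over $i$. This gives the second inequality below, and restricting to $\mathcal G$ gives the first:
$$e^{\epsilon'}\big\{\Theta(s-\epsilon')-\mathbb Q(\mathcal G^c)\big\}\le\mathbb E_{\mathbb P}\min\{T(\zeta+\mathbf 1_i,i),e^s\}\le e^\epsilon\Theta(s)+\delta e^s .$$

Fix $\eta\in(0,1/2)$. For every $s\le(1-\eta)L$, it follows that
$$\Theta(s-\epsilon')\le e^{\epsilon-\epsilon'}\Theta(s)+\mathbb Q(\mathcal G^c)+\delta^\eta .$$
Iterate this $j=\lfloor\eta L/\epsilon'\rfloor$ times, starting from $s=(1-\eta)L$. Since $j\to\infty$,
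$$\mathbb Q\big(S\le(1-2\eta)L\big)\le e^{-(\epsilon'-\epsilon)j}+\frac{\mathbb Q(\mathcal G^c)+\delta^\eta}{1-e^{\epsilon-\epsilon'}}\to0 .$$
The negative part of $S$ has $\mathbb Q$-mean at most $1/e$, because $t\ln t\ge-1/e$. Hence $\mathbb E_{\mathbb Q}S\ge(1-2\eta-o(1))L$.

Comparing with eq. (10) gives $\liminf\mathcal E/L\ge2(1-2\eta)/\lambda^2$. Let $\eta\downarrow0$ and $\lambda\downarrow\epsilon/(1-2/K)$. □

## D Proofs of Theorem 1 and Corollary 2

*Proof of Theorem 1.* By passing to subsequences, we may assume that $\delta_n\to\delta_\infty\in[0,1)$. In both cases below we apply Proposition 1 with $b=\lfloor(n/m)^{1/(M+2)}\rfloor$.

**Case $\delta_\infty>0$.** Fix $\delta'\in(\delta_\infty,1)$ and $\eta>0$. Fix $m$ with $\delta_n+1/m\le\delta'$ for large $n$. Fix a large $M$, and take $K$ from Proposition 2 applied at $\delta'$. Then $b\to\infty$ and $\ln b\sim\ln n/(M+2)$. Eq. (4) yields
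$$\liminf\frac{\pi^2\mathcal V_n}{\ln^2n}\ge\Big(\frac M{M+2}\Big)^2\big(v_*(\epsilon,\delta')-\eta\big).$$
Let $M\to\infty$, $\eta\downarrow0$ and $\delta'\downarrow\delta_\infty$. The claim follows because $v_*$ is continuous and positive.

**Case $\delta_\infty=0$.** Fix $K\ge3$. Take $m=\lceil1/\delta\rceil$ and $M=\lfloor\sqrt{L\ln n}\rfloor$. Assumption 1 gives
$$M/L\to\infty,\qquad b\to\infty,\qquad M\ln b\sim\ln n .$$
The array from Proposition 1 is $(\epsilon,2\delta)$-path private, and $\ln(1/(2\delta))\sim L$. Proposition 3 and eq. (4) give
$$\mathcal V_n\ge(1-o(1))\Big(1-\frac2K\Big)^2\,\frac{2L}{\epsilon^2}\cdot\frac{\ln^2n}{\pi^2}.$$
Since $v_*\le v_0\sim2L/\epsilon^2$ and $K$ is arbitrary, the claim follows. □

*Proof of Corollary 2.* For the upper bound, replace $\mathbf C$ by $\mathbf C^{\otimes p}$ and $F_n$ by $F_n^p$ in Theorem 2.

For the converse, give each line parallel to the first axis an independent copy of the input distribution in Proposition 1. Let $w$ be the filter from Lemma 2 with a single band, inner radius $1$ and outer radius $r^+=n/\ln n$. For integers $t_2,\dots,t_p\in(r^+,n-r^+]$, define $\zeta_u$ by applying $w_{|u|}\otimes w^{\otimes(p-1)}$ to the error, centered at $(t(u),t_2,\dots,t_p)$.

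A bit added at $(t^*,t_2,\dots,t_p)$ changes the target by a product of unit steps. Each factor $w$ returns 1 on a step at its center. So eq. (5) and the privacy argument are unchanged.

Now average over $t_0,t_2,\dots,t_p$ and use Parseval's identity on $\mathbb Z^p$. This multiplies the right side of eq. (4) by $(1+o(1))(\pi/\ln n)^{2(p-1)}$. The proof of Theorem 1 then applies with this extra factor. □

## E Proof of Theorem 3

**Lemma 4 (Haar coefficients).** Let $n\ge10$, $t\le n$ and $h=\mathbf H\mathbf Ce_t\in\mathbb R^{n'}$. Then $\|h\|_2^2\le F_{n'}$ and $\|h\|_\infty\le2$. At least $\ln n$ entries of $h$ are at least $1/50$.

*Proof.* The first claim holds because $\mathbf H$ is orthogonal.

The sequence $(k+1)f_k^2$ decreases from $1$ to $1/\pi$. Hence $\frac12(k+1)^{-1/2}\le f_k\le(k+1)^{-1/2}$. Any $\ell$ entries of $\mathbf Ce_t$ therefore sum to at most $2\sqrt\ell$, which proves the second claim.

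For each $\ell\in\{2,4,\dots,n'/4\}$, take the dyadic interval of length $\ell$ that starts at $t+k_0$ with $0\le k_0<\ell$. It lies inside $[n']$. For $k<2\ell$,
$$f_k-f_{k+1}=\frac{f_k}{2k+2}\ge\frac1{4(2\ell)^{3/2}} .$$
The Haar coefficient of this interval is therefore
$$\ell^{-1/2}\sum_{k=k_0}^{k_0+\ell/2-1}(f_k-f_{k+\ell/2})\ge\frac{\ell^{-1/2}(\ell/2)^2}{4(2\ell)^{3/2}}>\frac1{50}.$$
The number of such scales is $\log_2n'-2\ge\ln n$. □

Let $\varphi(z)=z^2/2-\kappa\cos z$, so that the entries of $\xi$ in Definition 4 have density proportional to $e^{-\varphi}$. Put
$$\Psi_\kappa(y)=\ln\mathbb E\exp\big(y\sqrt{\nu_\kappa}\,\varphi'(\xi_1)\big),\qquad\chi(y)=e^{-1/2}\int_0^{|y|}s(1-\cos s)\,ds .$$
The function $\chi$ increases in $|y|$ and is positive for $y\ne0$.

**Lemma 5 (Effect of the perturbation).** There is an absolute constant $C_0$ such that, for $\kappa\in[0,1]$ and $|y|\le60$,
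$$\Psi_\kappa(y)\le\frac{y^2}2-\kappa\chi(y)+C_0\kappa^2y^2 .$$

*Proof.* By dominated convergence, $\Psi$ is smooth in $(\kappa,y)$. It is even in $y$ and vanishes at $y=0$. The same holds for $\partial_\kappa^2\Psi$, which is therefore $O(y^2)$ on the stated compact set. Also $\Psi_0(y)=y^2/2$.

Let $G$ be standard normal. At $\kappa=0$,
$$\partial_\kappa\nu_\kappa=\mathbb E[(G^2-1)\cos G]=-e^{-1/2}.$$
Differentiating the density, the function $\varphi'$, and the scale $\nu_\kappa$ gives
$$\begin{aligned}\partial_\kappa\Psi_\kappa(y)\big|_{\kappa=0}&=\mathbb E[\cos(y+G)+y\sin(y+G)]-\mathbb E\cos G-e^{-1/2}\frac{y^2}2\\&=e^{-1/2}\Big(\cos y+y\sin y-1-\frac{y^2}2\Big)=-\chi(y).\end{aligned}$$
Taylor's theorem in $\kappa$ completes the proof. □

*Proof of Theorem 3.* We may assume $c\le1$. For large $n$, Assumption 2 holds for all $\delta\le n^{-c}$. Hence, uniformly over this range,
$$B_n=(1+o(1))\frac{2L\ln^2n}{\pi^2\epsilon^2}.$$

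**Case $L>100\ln n$.** The binary tree mechanism with Laplace noise (Dwork et al., 2010; Chan et al., 2011) is $(\epsilon,0)$-DP. Its variance at each time is at most $2(\log_2n+2)^3/\epsilon^2$. For large $n$ this is at most $7\ln^3n/\epsilon^2$, while $B_n\ge20\ln^3n/\epsilon^2$. Its error is thus below $B_n/2$.

**Case $c\ln n\le L\le100\ln n$.** Fix $\kappa>0$, depending only on $c$, so small that
$$1+2C_0\kappa^2-\frac\kappa{100}\,\chi\Big(\frac{\sqrt c}{50}\Big)=1-4\beta\qquad\text{for some }\beta\in(0,1/8).$$
Write $F=F_{n'}$, and run the perturbed Haar mechanism with $\sigma=(1-\beta)\sqrt{2LF}/\epsilon$. For large $n$, its expected squared error at each time is at most
$$\sigma^2F=(1-\beta)^2(1+o(1))B_n\le(1-\beta)B_n .$$

It remains to prove privacy. Changing one bit shifts $\mathbf H\mathbf Cx$ by $\pm h$, with $h$ as in Lemma 4. The noise is symmetric, so it suffices to treat $+h$. Since $\varphi''\le2$, the privacy loss satisfies
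$$\sum_j\Big\{\varphi\Big(\xi_j+\frac{\sqrt{\nu_\kappa}\,h_j}\sigma\Big)-\varphi(\xi_j)\Big\}\le\frac Y\sigma+\frac{\nu_\kappa F}{\sigma^2},\qquad Y=\sum_jh_j\sqrt{\nu_\kappa}\,\varphi'(\xi_j).$$

Let $y_*=\sqrt{2L/F}$, which lies in $[\sqrt c,30]$ for large $n$. Lemmas 4 and 5 give
$$\ln\mathbb Ee^{y_*Y}=\sum_j\Psi_\kappa(y_*h_j)\le(1+2C_0\kappa^2)L-\kappa\,\chi\Big(\frac{\sqrt c}{50}\Big)\ln n\le(1-4\beta)L .$$
By Markov's inequality, with probability at least $1-\delta$,
$$Y\le\frac{(2-4\beta)L}{y_*}=(1-2\beta)\sqrt{2LF}.$$
On this event the privacy loss is at most $\epsilon\frac{1-2\beta}{1-\beta}+O(1/L)$, which is below $\epsilon$ for large $n$. A privacy loss that exceeds $\epsilon$ with probability at most $\delta$ implies $(\epsilon,\delta)$-DP, and multiplication by $\mathbf C\mathbf H^\top$ is postprocessing. □
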